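# A Short Proof of the Moreau Envelope Generalization Bound for Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zhou, Koehler, Sur, Sutherland and Srebro (2022). For linear prediction with Gaussian features, that theorem bounds the test error under every Moreau envelope of a loss by the training error and a complexity term. Our proof rests on a statement in which no loss appears: the training predictions of every linear model are close, in Euclidean distance, to predictions on a typical low-dimensional sample. One Gaussian interpolation proves this statement, and the definition of the Moreau envelope turns it into the theorem. The argument does not use the Gaussian Minimax Theorem, Lagrange duality or truncated optimization problems. It keeps all the original constants and removes the continuity assumptions.

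## 1 Introduction

Uniform convergence can explain why an interpolating predictor generalizes, but only if the bound has the right leading constant. For Gaussian features, Zhou et al. (2022) proved such a bound for an arbitrary continuous loss $f$ and a possibly misspecified model. Up to a low-dimensional error term, it says that every linear predictor satisfies
$$L_{f_\lambda}(w,b)\le \hat L_f(w,b)+\frac{\lambda\, C_\delta(w)^2}{n},$$
where $f_\lambda$ is a Moreau envelope of $f$ and $C_\delta$ plays the role of a Gaussian width. Their optimistic rates and benign overfitting results are built on this inequality.

The original proof is considerably more involved than the statement. It uses Lagrange multipliers to write the generalization gap as a minimax problem, truncates that problem twice, and invokes the Gaussian Minimax Theorem (GMT). Two limiting lemmas remove the truncations, and a second duality argument extracts the Moreau envelope from the auxiliary problem. The GMT in turn rests on Gordon's comparison inequality for doubly indexed Gaussian processes.

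In this work, we replace this whole chain, including the GMT, with a direct argument. We collect the low-dimensional samples on which the concentration hypothesis holds into a set, and study the *distance to that set*. This distance is 1-Lipschitz, however irregular the loss may be. It can therefore be controlled by an interpolation with a single index, whose derivative has a sign by Cauchy–Schwarz. The loss enters only in the last step, through the inequality $f_\lambda(\hat y,y)\le f(u,y)+\lambda(u-\hat y)^2$. Beyond basic probability and measure theory, the only tool is Gaussian integration by parts.

## 2 Related Work

Koehler et al. (2021) used the GMT to prove uniform convergence of interpolators in well-specified linear regression, and Zhou et al. (2021) extended this to predictors with nonzero training error. Zhou et al. (2022) treated general losses and multi-index models; see also the thesis of Zhou (2023). The later bound for square-root Lipschitz losses (Zhou et al., 2023) also relies on the GMT. We take the model, the surrogate distribution and the step of conditioning on the indices from Zhou et al. (2022). A Euclidean perturbation of the surrogate predictions already appears in their auxiliary problem, whereas we obtain one for the training sample itself. A related asymptotic picture is due to Montanari and Zhou (2022), who bound the Wasserstein distance between one-dimensional projections of Gaussian data and their population laws.

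Our comparison step uses classical ideas. Gaussian interpolation goes back to Slepian (1962), and we use it in the style of Kahane (1986). The closest precedent is Khaoulani (1992). For a standard Gaussian matrix $Z$, independent standard Gaussian vectors $G,H$, and 1-Lipschitz functions $F_v$ indexed by a subset of the unit ball, that paper proves
$$\mathbb E\sup_v F_v(Zv)\le \mathbb E\sup_v\big[F_v(\|v\|G)+\langle H,v\rangle\big].$$
The middle inequality in (11) below is a version of this for probabilities, and its sign computation is essentially Khaoulani's. Adding a scalar Gaussian to equalize variances is a device of Gordon (1985; 1988). Removing it at the cost of a factor of two follows Thrampoulidis et al. (2014).

Thus we claim no new comparison principle. Our contribution is the reduction of the Moreau envelope theorem to a single distance function, which eliminates the minimax structure. None of the results cited in this section is assumed in the proof.

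## 3 Problem Formulation

**GLM setting.** Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution $\mathcal D$ on $\mathbb R^d\times\mathbb R$. We write $X\in\mathbb R^{n\times d}$ for the matrix with rows $x_i^T$, $Y\in\mathbb R^n$ for the label vector, and $\|\cdot\|$ for the Euclidean norm. The training and test errors under a loss $f:\mathbb R\times\mathbb R\to\mathbb R$ are
$$\hat L_f(w,b)=\frac1n\sum_{i=1}^n f(\langle w,x_i\rangle+b,y_i),\qquad L_f(w,b)=\mathbb E_{(x,y)\sim\mathcal D}\,f(\langle w,x\rangle+b,y).$$

**Multi-index model.** As in Zhou et al. (2022), the distribution $\mathcal D$ has two properties.

1. The features are $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular.
2. The label is $y=g(W^Tx,\xi)$. Here $W=[w_1^*,\dots,w_k^*]\in\mathbb R^{d\times k}$ satisfies $W^T\Sigma W=I_k$, the link $g:\mathbb R^{k+1}\to\mathbb R$ is measurable, and $\xi\sim\mathcal D_\xi$ is independent of $x$.

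**Conventions.** We assume that the test errors we write down are defined, possibly with infinite values. A statement holds "with probability at least $p$" if it holds on a Borel event of probability at least $p$. We set $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

## 4 Moreau Envelope Generalization Theory

The statement requires two definitions from Zhou et al. (2022).

**Definition 1.** For $\lambda\ge0$, the *Moreau envelope* of $f$ is
$$f_\lambda(\hat y,y)=\inf_{u\in\mathbb R}\big\{f(u,y)+\lambda(u-\hat y)^2\big\}.\tag{1}$$

**Definition 2.** Set
$$Q=I_d-WW^T\Sigma,\qquad \phi(w)=\big(W^T\Sigma w,\ \|\Sigma^{1/2}Qw\|\big)\in\mathbb R^{k+1}.$$
The *surrogate distribution* $\tilde{\mathcal D}$ is the law of $(\tilde x,\tilde y)$, where $\tilde x\sim\mathcal N(0,I_{k+1})$ and $\tilde\xi\sim\mathcal D_\xi$ are independent and $\tilde y=g(\tilde x_1,\dots,\tilde x_k,\tilde\xi)$. We denote its test error by $\tilde L_f(\tilde w,\tilde b)=\mathbb E f(\langle\tilde w,\tilde x\rangle+\tilde b,\tilde y)$.

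The main result, proved in Appendix C, transfers a one-sided bound from the surrogate problem to the original one.

**Theorem 1** (Zhou et al., 2022, Theorem 1). *Fix $\delta\in(0,1)$, a set $\Lambda\subseteq[0,\infty)$, functions $\epsilon_{\lambda,\delta}:\mathbb R^{k+2}\to\mathbb R$ for $\lambda\in\Lambda$, and a function $C_\delta:\mathbb R^d\to[0,\infty]$. Assume the following.*

*(i) With probability at least $1-\delta/4$ over $(\tilde x_i,\tilde y_i)_{i=1}^n\sim\tilde{\mathcal D}^n$, every $\lambda\in\Lambda$ and $(\tilde w,\tilde b)\in\mathbb R^{k+2}$ satisfy*
$$\tilde L_{f_\lambda}(\tilde w,\tilde b)\le\frac1n\sum_{i=1}^n f_\lambda(\langle\tilde w,\tilde x_i\rangle+\tilde b,\tilde y_i)+\epsilon_{\lambda,\delta}(\tilde w,\tilde b).\tag{2}$$

*(ii) With probability at least $1-\delta/4$ over $x\sim\mathcal N(0,\Sigma)$, every $w\in\mathbb R^d$ satisfies*
$$\langle Qw,x\rangle\le C_\delta(w).\tag{3}$$

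*Then, with probability at least $1-\delta$, every $\lambda\in\Lambda$ and $(w,b)\in\mathbb R^{d+1}$ satisfy*
$$L_{f_\lambda}(w,b)\le\hat L_f(w,b)+\epsilon_{\lambda,\delta}(\phi(w),b)+\frac{\lambda\,C_\delta(w)^2}{n}.\tag{4}$$

**Remark 1.** The choices $\Lambda=\{\lambda\}$ and $\Lambda=\mathbb R^+$ give the two assertions of the original theorem. That theorem also assumes that $f$, $\epsilon_{\lambda,\delta}$ and $C_\delta$ are continuous, which we do not need.

### 4.1 Approximation by Surrogate Samples

Let $Z$ be a standard Gaussian matrix. For a fixed unit vector $v$, the projection $Zv$ is standard Gaussian, so it usually lands in any given set $A$ of large Gaussian measure. A direction chosen after seeing $Z$ can miss $A$. The following lemma bounds the distance by which it can miss.

**Lemma 1.** *Let $Z\in\mathbb R^{n\times d}$, $G\in\mathbb R^n$ and $H\in\mathbb R^d$ have independent $\mathcal N(0,1)$ entries, and let $A\subseteq\mathbb R^n$ and $B\subseteq\mathbb R^d$ be Borel sets. With probability at least $1-2\Pr(G\notin A)-2\Pr(H\notin B)$,*
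$$\inf_{a\in A}\big\|Zv-\|v\|a\big\|\le\sup_{h\in B}\,\langle h,v\rangle\qquad\text{for all }v\in\mathbb R^d.\tag{5}$$

The two hypotheses of Theorem 1 supply the two sets. In the multi-index model, the lemma takes the following form.

**Lemma 2.** *Let $\mathcal A$ be a Borel set of samples $(\tilde X,\tilde Y)\in\mathbb R^{n\times(k+1)}\times\mathbb R^n$ with $\tilde{\mathcal D}^n(\mathcal A)\ge1-\delta/4$, and let $C_\delta$ satisfy (ii). With probability at least $1-\delta$ over $(X,Y)$, the set $\mathcal A_Y=\{\tilde X:(\tilde X,Y)\in\mathcal A\}$ is nonempty and*
$$\inf_{\tilde X\in\mathcal A_Y}\|Xw-\tilde X\phi(w)\|\le C_\delta(w)\qquad\text{for all }w\in\mathbb R^d.\tag{6}$$

The approximating sample has the same labels as the training sample, but its features may depend on $w$. This dependence is harmless because (2) is uniform over predictors.

## 5 Applications

Since Theorem 1 keeps the original constants, the consequences that Zhou et al. (2022) draw from it are unchanged. Lemma 2 can also be used without a Moreau envelope. For example, it gives the high-dimensional step in the optimistic rate of Zhou et al. (2023, Theorem 1), where the low-dimensional hypothesis is supplied by VC theory.

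**Corollary 1.** *Let $f\ge0$, let $\sqrt f$ be $M$-Lipschitz in its first argument, and let $C_\delta$ satisfy (ii). Fix $\varepsilon\in[0,1]$. Suppose that, with probability at least $1-\delta/4$, the surrogate training error of every $(\tilde w,\tilde b)$ is at least $(1-\varepsilon)\tilde L_f(\tilde w,\tilde b)$. Then, with probability at least $1-\delta$, every $(w,b)$ satisfies*
$$\sqrt{(1-\varepsilon)L_f(w,b)}\le\sqrt{\hat L_f(w,b)}+\frac{M\,C_\delta(w)}{\sqrt n}.$$

## 6 Discussion

The proof separates what the data contribute from what the loss contributes. Gaussianity ensures that the training predictions of $w$ are within distance $C_\delta(w)$ of the predictions on well-behaved surrogate samples. The Moreau envelope converts a squared displacement of the predictions into a change of loss. Uniformity over $\lambda$ needs no separate argument, because $\lambda$ does not occur in Lemma 2.

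Like the original proof, ours requires Gaussian features. For other feature distributions, an analogue of (6) is a natural target, since it would handle all losses at once.

## A Organization of the Appendices

Appendix B derives two standard Gaussian facts. Appendix C proves Lemmas 1 and 2 and then Theorem 1. Appendix D proves Corollary 1.

## B Preliminaries

**Gaussian interpolation.** Let $U,V$ be independent Gaussian vectors with a common mean $\mu$ and possibly singular covariances. Let $F$ be smooth and bounded, with bounded first and second derivatives. Put $R_t=\mu+\sqrt t\,(U-\mu)+\sqrt{1-t}\,(V-\mu)$. For $0<t<1$,
$$\begin{aligned}\frac{d}{dt}\mathbb EF(R_t)&=\frac12\,\mathbb E\Big\langle\nabla F(R_t),\frac{U-\mu}{\sqrt t}-\frac{V-\mu}{\sqrt{1-t}}\Big\rangle\\&=\frac12\,\mathbb E\operatorname{Tr}\big[(\operatorname{Cov}U-\operatorname{Cov}V)\,\nabla^2F(R_t)\big].\end{aligned}\tag{7}$$
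The second equality is Gaussian integration by parts, $\mathbb E[(U_i-\mu_i)\Psi(U)]=\sum_j\operatorname{Cov}(U_i,U_j)\,\mathbb E\,\partial_j\Psi(U)$, applied to $U$ and to $V$. In particular, if the trace in (7) is nonnegative everywhere, then $\mathbb EF(U)\ge\mathbb EF(V)$.

**Splitting the design.** Let $\eta=XW$, which has independent $\mathcal N(0,1)$ entries, so that $X=\eta W^T\Sigma+XQ$. The jointly Gaussian vectors $W^Tx$ and $Q^Tx$ have cross-covariance $W^T\Sigma Q=0$. Hence $XQ$ is independent of $(\eta,Y)$. We may therefore generate the design as
$$X=\eta W^T\Sigma+Z\Sigma^{1/2}Q,$$
with $Z,G,H$ as in Lemma 1 and independent of $(\eta,Y)$.

Write $v_w=\Sigma^{1/2}Qw$, and let $[\eta\ a]$ denote $\eta$ with a column $a\in\mathbb R^n$ appended. By Definition 2, $([\eta\ G],Y)\sim\tilde{\mathcal D}^n$, and
$$Xw=\eta W^T\Sigma w+Zv_w,\qquad[\eta\ a]\,\phi(w)=\eta W^T\Sigma w+\|v_w\|a.\tag{8}$$
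For fixed $w$, the vectors $Zv_w$ and $\|v_w\|G$ have the same law and are independent of $(\eta,Y)$. So $(Xw,Y)$ and $([\eta\ G]\phi(w),Y)$ have the same law. For every loss $\ell$, including $\ell=f_\lambda$, this gives
$$L_\ell(w,b)=\tilde L_\ell(\phi(w),b).\tag{9}$$

## C Proof of Theorem 1

We begin with the Gaussian lemma.

**Proof of Lemma 1.** The claim is vacuous if $A$ or $B$ is empty, so assume that neither is. Define
$$\rho(z)=\inf_{a\in A}\|z-a\|,\qquad c(v)=\sup_{h\in B}\,\langle h,v\rangle.$$
The function $\rho$ is 1-Lipschitz.

*Step 1: finitely many directions.* Both sides of (5) vanish at $v=0$ and are positively homogeneous. It therefore suffices to show that $\rho(Zv)\le c(v)$ for all unit vectors $v$ with $c(v)<\infty$. If there are none, we are done. Otherwise, choose a sequence $(v_j,c_j)$ of such pairs $(v,c(v))$ that is dense among them. Since $\rho$ is continuous, it is enough to check the inequality along this sequence. By continuity of measure, we only need to show, for each $m$, that the event $E=\{\exists j\le m:\rho(Zv_j)>c_j\}$ satisfies
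$$\tfrac12\Pr(E)\le\Pr(G\notin A)+\Pr(H\notin B).\tag{10}$$

*Step 2: two Gaussian families.* Let $K=\{(z,s)\in\mathbb R^n\times\mathbb R:\rho(z)\le s\}$, and let $\zeta\sim\mathcal N(0,1)$ be independent of $Z,G,H$. For $j\le m$, set
$$U_j=(Zv_j,\ c_j-\zeta),\qquad V_j=(G,\ c_j-\langle H,v_j\rangle).$$
Both vectors have law $\mathcal N((0,c_j),I_{n+1})$. We obtain (10) from the chain
$$\tfrac12\Pr(E)\le\Pr(\exists j:U_j\notin K)\le\Pr(\exists j:V_j\notin K)\le\Pr(G\notin A)+\Pr(H\notin B).\tag{11}$$
For the first inequality, if $E$ occurs and $\zeta\ge0$, then some $U_j$ is outside $K$. For the last, if $G\in A$ and $H\in B$, then $\rho(G)=0\le c_j-\langle H,v_j\rangle$ for every $j$.

*Step 3: the middle inequality.* For $\sigma>0$, let $\psi$ be the convolution of $\mathbf 1_K$ with the $\mathcal N(0,\sigma^2I_{n+1})$ density. It is smooth, takes values in $[0,1]$, and has bounded derivatives of each order. Because $\rho$ is 1-Lipschitz, $K+t(u,1)\subseteq K$ whenever $t\ge0$ and $\|u\|\le1$. Thus $\psi$ is nondecreasing in every such direction $(u,1)$, which means that
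$$\|\nabla_z\psi\|\le\partial_s\psi\quad\text{everywhere}.\tag{12}$$
With $r_{jl}=\langle v_j,v_l\rangle\le1$, we have
$$\operatorname{Cov}(U_j,U_l)-\operatorname{Cov}(V_j,V_l)=\begin{pmatrix}r_{jl}I_n&0\\0&1\end{pmatrix}-\begin{pmatrix}I_n&0\\0&r_{jl}\end{pmatrix}=(1-r_{jl})\begin{pmatrix}-I_n&0\\0&1\end{pmatrix},$$
which vanishes when $j=l$. Apply (7) to $U=(U_j)_{j\le m}$, $V=(V_j)_{j\le m}$ and $F(p_1,\dots,p_m)=\prod_j\psi(p_j)$. The trace at the point $(p_1,\dots,p_m)$ equals
$$\sum_{j\ne l}(1-r_{jl})\Big[\partial_s\psi(p_j)\,\partial_s\psi(p_l)-\big\langle\nabla_z\psi(p_j),\nabla_z\psi(p_l)\big\rangle\Big]\prod_{i\ne j,l}\psi(p_i).$$
Each bracket is nonnegative by (12) and Cauchy–Schwarz. Hence
$$\mathbb E\prod_j\psi(U_j)\ge\mathbb E\prod_j\psi(V_j).$$
As $\sigma\to0$, $\psi$ converges to $\mathbf 1_K$ off the graph of $\rho$. This graph is Lebesgue-null, and each $U_j$ and $V_j$ has a density. Bounded convergence gives $\Pr(\forall j:U_j\in K)\ge\Pr(\forall j:V_j\in K)$, which completes (11). ∎

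Next, we choose the sets $A$ and $B$.

**Proof of Lemma 2.** In the notation of Appendix B, let
$$A=\{a\in\mathbb R^n:([\eta\ a],Y)\in\mathcal A\},\qquad B=\{h\in\mathbb R^d:\langle h,v_w\rangle\le C_\delta(w)\text{ for all }w\}.$$
The set $A$ depends only on $(\eta,Y)$. Since $([\eta\ G],Y)\sim\tilde{\mathcal D}^n$, we have $\mathbb E\Pr(G\notin A\mid\eta,Y)\le\delta/4$. The set $B$ is closed and deterministic. Since $\langle H,v_w\rangle=\langle Qw,\Sigma^{1/2}H\rangle$, hypothesis (ii) gives $\Pr(H\notin B)\le\delta/4$.

Apply Lemma 1 conditionally on $(\eta,Y)$ and average (Remark 2 checks measurability). Then (5) holds with probability at least $1-2\cdot\frac\delta4-2\cdot\frac\delta4=1-\delta$. On this event, taking $v=0$ shows that $A$ is nonempty. Taking $v=v_w$ and using (8), we get
$$\inf_{a\in A}\big\|Xw-[\eta\ a]\phi(w)\big\|=\inf_{a\in A}\big\|Zv_w-\|v_w\|a\big\|\le\sup_{h\in B}\,\langle h,v_w\rangle\le C_\delta(w)$$
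for every $w$. Since $[\eta\ a]\in\mathcal A_Y$ for each $a\in A$, the lemma follows. ∎

The main theorem now follows from the definition of the Moreau envelope.

**Proof of Theorem 1.** Let $\mathcal A$ be the event in hypothesis (i), and suppose that the conclusion of Lemma 2 holds. Fix any $\lambda\in\Lambda$ and $(w,b)$. For every $\tilde X\in\mathcal A_Y$, with rows $\tilde x_i^T$,
$$\begin{aligned}
L_{f_\lambda}(w,b)-\epsilon_{\lambda,\delta}(\phi(w),b)&\le\frac1n\sum_{i=1}^nf_\lambda(\langle\phi(w),\tilde x_i\rangle+b,\ y_i)\\
&\le\hat L_f(w,b)+\frac\lambda n\,\|Xw-\tilde X\phi(w)\|^2.
\end{aligned}$$
The first line uses (9) and (2). The second takes $u=\langle w,x_i\rangle+b$ in (1). Taking the infimum over the nonempty set $\mathcal A_Y$ and applying (6) gives (4). ∎

**Remark 2** (Measurability). In the proof of Lemma 2, inner regularity lets us replace $\mathcal A$ by a $\sigma$-compact subset of the same probability. For each $t$, the set $\{(\eta,Y,z):\rho(z)<t\}$ is then a projection of the $\sigma$-compact set
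$$\{(\eta,Y,z,a):([\eta\ a],Y)\in\mathcal A,\ \|z-a\|<t\}.$$
So $\rho(z)$ is jointly Borel in $(\eta,Y,z)$. The pairs $(v_j,c_j)$ depend only on the deterministic set $B$. Hence the event (5), which equals $\{\rho(0)<\infty\}\cap\bigcap_j\{\rho(Zv_j)\le c_j\}$, is Borel in $(\eta,Y,Z)$, and Fubini's theorem applies. To obtain a Borel event in $(X,Y)$ alone, take a $\sigma$-compact subset of this event with the same probability, and pass to its image under the continuous map $(\eta,Y,Z)\mapsto(X,Y)$.

## D Proof for Section 5

**Proof of Corollary 1.** Apply Lemma 2 with $\mathcal A$ the event in the hypothesis. For every $(w,b)$ and $\tilde X\in\mathcal A_Y$, equation (9), the triangle inequality in $\mathbb R^n$ and the Lipschitz property of $\sqrt f$ give
$$\sqrt{(1-\varepsilon)L_f(w,b)}\le\Big(\frac1n\sum_{i=1}^nf(\langle\phi(w),\tilde x_i\rangle+b,y_i)\Big)^{1/2}\le\sqrt{\hat L_f(w,b)}+\frac M{\sqrt n}\,\|Xw-\tilde X\phi(w)\|.$$
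Take the infimum over $\tilde X\in\mathcal A_Y$ and apply (6). ∎
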